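\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{A score-based particle method of arbitrary order for smooth solutions of the homogeneous Landau--Coulomb equation}
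\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct a deterministic particle method for the three-dimensional homogeneous Landau equation with Coulomb interaction, and prove that it approximates a large class of smooth solutions at any prescribed order. The particles start on a grid, and their densities are obtained from a discrete Jacobian of the flow map. The score is the exact minimizer of the resulting score-matching loss. It is given by a local formula and requires neither training nor kernel density estimation. The method conserves mass, momentum and energy, and it dissipates the entropy of the computed density. Suppose that the initial density is smooth, positive and bounded by a Gaussian, and that its logarithm has bounded derivatives of all orders $k\ge2$. No smallness is assumed. With $N$ particles, on any bounded time interval and for any $\eta>0$, the errors in smooth observables and in the entropy are $\mathcal O(N^{-4/3+\eta})$ if the Coulomb singularity is not regularized. They are $\mathcal O(N^{-p/3+\eta})$, for any prescribed even $p\ge4$, if the kernel is multiplied by a suitable nonnegative factor near the origin. The computed densities and scores also converge, away from a cutoff at large velocities. The same structure and rates hold for a fully discrete scheme with grid size $h$ and time step $\Delta t\le h^3$; from order six on, $\Delta t\le h^\nu$ with any fixed $\nu>2$ suffices.
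\end{abstract}

\section{Introduction}

The Landau equation describes the relaxation of a plasma under Coulomb collisions. A solver for it is expected to keep the density nonnegative, to conserve mass, momentum and energy, and to dissipate entropy. Deterministic particle methods can meet all of these requirements, and they introduce no collisional noise. Much less is known about how accurate they can be. In this paper we show that the physical structure is compatible with convergence of arbitrarily high order, for the Coulomb interaction, on the whole velocity space, and for smooth data far from equilibrium.

We consider the spatially homogeneous equation on $\R^3$, written as a continuity equation:
\begin{equation}\label{landau}
\partial_t f_t+\nabla\cdot(f_t U[f_t])=0\,,\qquad
U[f](v)=-\int_{\R^3}A(v-v_*)\big(\nabla\log f(v)-\nabla\log f(v_*)\big)f(v_*)\,\rd v_*\,.
\end{equation}
The Coulomb kernel is
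\begin{equation*}
A(z)=|z|^{-3}\big(|z|^2I_3-z\otimes z\big)\,.
\end{equation*}
Since $A$ is even and $A(z)z=0$, the integrals of $1$, $v$ and $|v|^2$ against $f_t$ are constant. Since $A\succeq0$, the entropy $\int f_t\log f_t$ is nonincreasing. The vector field $\nabla\log f_t$ is called the score.

The Cauchy problem for regular data is well understood. Fournier \cite{Fournier} proved uniqueness of bounded solutions, and Guillen and Silvestre \cite{GS} proved that smooth solutions exist for all time. It is therefore reasonable to ask for error estimates whose hypotheses concern only the initial datum.

Among grid-based solvers, the Fourier method \cite{PRT} is designed for high accuracy, and the entropy schemes originating in \cite{DL} are designed to retain the physical structure. The deterministic particle method of Carrillo, Hu, Wang and Wu \cite{CHWW} obtains the score from a mollified entropy. Its convergence at fixed mollification was proved in \cite{CDW}, and a fast spectral variant is given in \cite{BP}. Huang and Wang \cite{HW}, and independently Ilin, Hu and Wang \cite{IHW}, replaced the mollification by a neural network trained on the implicit score-matching loss \cite{Hyv}, following the approach of \cite{BV} to the Fokker--Planck equation. Both papers bound the relative entropy error of the mean-field equation by the score error. The first treats a bounded, uniformly elliptic kernel on the torus, and the second treats Maxwell molecules. A neural method that is global in time is analyzed in \cite{KSKL}.

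For the Coulomb kernel, Kim, Lee and Son \cite{KLS} recently proved convergence of a particle method with regularized score matching, for small perturbations of a Maxwellian. For large data, Feng and Wang \cite{FW} and Du \cite{Du} obtained quantitative estimates for stochastic particle systems. Their bounds correspond to the Monte Carlo rate $N^{-1/2}$, up to a subpolynomial factor in \cite{FW}.

Our starting point is the density computation in \cite[Section 4]{HW}. There, the Jacobian of the flow map is tracked after the score has been learned, and the change of variables formula gives the density at each particle. We reverse this order. If the particles start on a grid, the Jacobian can be computed from their current velocities by differences in the initial label. This defines a density $\rho_i$ at each particle, and also a discrete divergence $\dv_h$. The method reads
\begin{equation*}
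\begin{cases}
s=\arg\min_{\phi}\ \sum_i w_i\big(|\phi_i|^2+2(\dv_h\phi)_i\big)\,,\\[4pt]
\dot v_i=-\sum_j w_j\,\chi(v_i)\chi(v_j)A_h(v_i-v_j)(s_i-s_j)\,.
\end{cases}
\end{equation*}
Here $w_i>0$ are quadrature weights, $\chi$ is a cutoff at large velocities, and $A_h$ is either $A$ or a nonnegative radial multiple of it. The minimizer is explicit and costs $\mathcal O(N)$ operations. It is also the gradient of the discrete entropy $\sum_iw_i\log\rho_i$, so this entropy decreases exactly.

The main result, Theorem \ref{thm:main}, concerns smooth positive data with a Gaussian upper bound whose logarithm has bounded derivatives of order two and higher. On bounded time intervals, smooth observables and the entropy converge at the rate $N^{-4/3+\eta}$ when $A_h=A$. They converge at the rate $N^{-p/3+\eta}$, for any prescribed even $p\ge4$, when the kernel is corrected near the origin. Theorem \ref{thm:full} gives the same conclusions for a conservative, entropy-dissipating time discretization under a step size restriction. To our knowledge, this is the first particle method for the Landau equation that is proved to converge at arbitrary order.

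The main difficulty is stability. The function $-\log\det$ is not convex, and the second variation of the entropy controls only the divergence of a displacement. It also contains a term with one derivative of the displacement, which on a grid could produce a growth rate of order $1/h$. In the continuum, the Piola identity expresses this term through the divergence. We use a discrete Jacobian whose associated four-linear form is totally antisymmetric, and show that this algebraic property preserves the cancellation at every frequency of the grid (Lemma \ref{lem:structure}).

Several ingredients come from earlier work. Discretizing a gradient flow through its Lagrangian map goes back to \cite{ESG,CM}; see also \cite{CDMM} and the survey \cite{CMW}. The Jacobian of the map is used for the Landau equation in the neural JKO scheme \cite{HWjko}. Antisymmetric discrete Jacobians were introduced by Arakawa \cite{Arakawa} and generalized by Salmon \cite{Salmon}, and writing metric terms as discrete curls is familiar from the geometric conservation law \cite{TL}. The moment conditions on the kernel and the continuation argument follow the theory of vortex methods \cite{BM}, while the use of oddness in a singular lattice sum follows \cite{GHL}. The time integrator is that of Cohen and Hairer \cite{CH}. A discrete gradient integrator for Landau particle methods appears in \cite{Hirvijoki}.

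Section \ref{sec:2} presents the method and its structural properties. Section \ref{sec:3} states and proves the error estimate, and Section \ref{sec:4} extends it to the fully discrete scheme. We conclude in Section \ref{sec:5}. The appendices contain the regularity and quadrature estimates.

\section{A score-based particle method on a Lagrangian grid}\label{sec:2}

\subsection{Lagrangian formulation}

Let $\bT(V,t)$ be the flow map of $U[f_t]$, with $\bT(V,0)=V$, and put $\rho(V,t)=f_t(\bT(V,t))$. The change of variables formula and the chain rule give
\begin{equation}\label{cont}
\rho=\frac{f_0}{\det(\nabla \bT^1,\nabla \bT^2,\nabla \bT^3)}\,,\qquad
(\partial_1\log f_t)(\bT)=\frac{\det(\nabla\rho,\nabla \bT^2,\nabla \bT^3)}{f_0}\,,
\end{equation}
and similarly for the other two components of the score. All gradients here are taken in the label $V$. It is thus enough to discretize a single object, the Jacobian determinant of three scalar functions.

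Fix an even integer $p\ge4$ and a constant $R_0>0$. For a grid size $h\in(0,1)$ and $i\in\Z^3$, set
\begin{equation*}
V_i=hi\,,\qquad w_i=h^3f_0(V_i)\,,\qquad R=R_0\big(\log(1/h)\big)^{2/3}\,,\qquad I=\{i:|V_i|<2R\}\,.
\end{equation*}
The particles are indexed by $I$, so their number $N$ is of order $(R/h)^3$. A configuration $v=(v_i)_{i\in I}$ is always extended by $v_i=V_i$ for $i\notin I$. Displacements of a configuration are extended by zero.

\subsection{Computing the density and the score}

Let $D=(D_1,D_2,D_3)$ be the central difference gradient of order $p$:
\begin{equation*}
D_ka(x)=\frac1h\sum_{m=1}^{p/2}\frac{(-1)^{m+1}((p/2)!)^2}{m\,(p/2-m)!\,(p/2+m)!}\,\big(a(x+mh\mathbf e_k)-a(x-mh\mathbf e_k)\big)\,.
\end{equation*}
It acts both on grid functions and on functions on $\R^3$. For scalar functions $a,b,c$ define
\begin{equation*}
W(a,b)=\tfrac12(a\,Db-b\,Da)\,,\qquad Y(a,b)=D\times W(a,b)\,,
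\end{equation*}
and
\begin{equation}\label{bracket}
\{a,b,c\}=\frac16\sum_{\mathrm{cyc}}\Big[Da\cdot Y(b,c)+D\cdot\big(a\,Y(b,c)\big)\Big]\,,
\end{equation}
where the sum runs over the three cyclic permutations of $(a,b,c)$. The value at node $i$ depends only on the nodes $j$ with $|j-i|_\infty\le3p/2$, which we call the stencil of $i$. We write $\osc_ia$ for the maximum of $|a_j-a_i|$ over this stencil.

\begin{lemma}\label{lem:bracket}
The bracket \eqref{bracket} has the following properties.
\begin{itemize}
\item[(i)] It is trilinear and antisymmetric, and it vanishes if one argument is constant. Moreover,
\begin{equation}\label{oscbound}
|\{a,b,c\}_i|\le C_p\,h^{-3}\,\osc_ia\ \osc_ib\ \osc_ic\,.
\end{equation}
\item[(ii)] If one of the grid functions $a,b,c,d$ is finitely supported, then
\begin{equation}\label{anti}
\sum_id_i\{a,b,c\}_i=-\sum_ia_i\{d,b,c\}_i\,.
\end{equation}
\item[(iii)] For smooth functions, $|\{a,b,c\}-\det(\nabla a,\nabla b,\nabla c)|$ at a point $x$ is at most $C_ph^p$ times the product of the $C^{p+3}$ norms of $a,b,c$ on the cube of side $3ph$ centered at $x$. Derivatives of the error satisfy the analogous bound with higher norms. The error vanishes for affine functions.
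\end{itemize}
\end{lemma}

\begin{proof}
The bracket is cyclic and $Y$ is antisymmetric, so the bracket is antisymmetric. The operators $D_k$ commute, which gives $D\cdot Y=0$ and $Y(1,b)=\frac12D\times Db=0$. Hence $\{1,b,c\}=0$. Subtracting the constants $a_i,b_i,c_i$ yields \eqref{oscbound}.

For (ii), put $B(a,b;c,d)=\sum_iW(a,b)_i\cdot Y(c,d)_i$. This form is antisymmetric within each pair. Each $D_k$ is skew-symmetric, so $D\times$ is symmetric and $B(a,b;c,d)=B(c,d;a,b)$. Summation by parts gives
\begin{equation*}
3\sum_id_i\{a,b,c\}_i=B(d,a;b,c)+B(d,b;c,a)+B(d,c;a,b)\,.
\end{equation*}
Exchanging $a$ and $d$ changes the sign of the first term, and turns each of the other two into the negative of the other.

For (iii), replacing every $D$ by $\nabla$ in \eqref{bracket} gives the determinant. Each replacement makes an error of order $h^p$ by Taylor's formula, and no error if $a,b,c$ are affine. Finally, the bracket commutes with translations, so its derivatives obey the Leibniz rule.
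\end{proof}

For a configuration $v=(v^1,v^2,v^3)$, a scalar grid function $u$ and a grid vector field $\phi$, set
\begin{equation*}
\cG_vu=\big(\{u,v^2,v^3\},\{v^1,u,v^3\},\{v^1,v^2,u\}\big)\,,\qquad
\cD_v\phi=\sum_{k=1}^3(\cG_v\phi^k)^k\,.
\end{equation*}
By \eqref{anti}, if $u$ or $\phi$ is finitely supported, then
\begin{equation}\label{sbp}
\sum_i\phi_i\cdot(\cG_vu)_i=-\sum_iu_i(\cD_v\phi)_i\,.
\end{equation}
In analogy with \eqref{cont}, the Jacobian, the density and the score are
\begin{equation}\label{score}
J=\{v^1,v^2,v^3\}\,,\qquad \rho_i=\frac{f_0(V_i)}{J_i}\,,\qquad s_i=s_i(v)=\frac{(\cG_v\rho)_i}{f_0(V_i)}\,.
\end{equation}
They are defined for configurations with $J_i>0$ at all nodes. For such configurations we also set
\begin{equation*}
\dv_h\phi=J^{-1}\cD_v\phi\,,\qquad \cH_h(v)=\sum_{i\in\Z^3}w_i\log\rho_i\,.
\end{equation*}
Since $J_i=1$ whenever the stencil of $i$ does not meet $I$, only finitely many terms of $\cH_h$ depend on $v$.

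\begin{proposition}\label{prop:loss}
Among the vector fields $\phi$ supported in $I$, the score-matching loss
\begin{equation*}
\ell(\phi)=\sum_{i\in\Z^3}w_i\big(|\phi_i|^2+2(\dv_h\phi)_i\big)
\end{equation*}
has the unique minimizer $(s_i)_{i\in I}$. Along any $C^1$ curve of configurations with $J>0$,
\begin{equation}\label{chain}
\frac{\rd}{\rd t}\log\rho_i=-(\dv_h\dot v)_i\,,\qquad
\frac{\rd}{\rd t}\cH_h(v)=\sum_{i\in I}w_i\,s_i\cdot\dot v_i\,.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{sbp},
\begin{equation*}
\sum_iw_i(\dv_h\phi)_i=h^3\sum_i\rho_i(\cD_v\phi)_i=-\sum_{i\in I}w_i\,s_i\cdot\phi_i\,.
\end{equation*}
Therefore $\ell(\phi)=\sum_{i\in I}w_i(|\phi_i-s_i|^2-|s_i|^2)$. Trilinearity gives $\dot J=\cD_v\dot v$, which is the first identity in \eqref{chain}. The second follows from the last display with $\phi=\dot v$.
\end{proof}

The first identity in \eqref{chain} is the grid counterpart of the log-determinant equation in \cite[Proposition 4.1]{HW}.

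\subsection{Algorithm}

Fix a smooth function $\theta_0:\R^3\to[0,1]$ that equals $1$ for $|v|\le1$ and $0$ for $|v|\ge2$. Put $\theta(v)=\theta_0(v/R)$ and $\chi=\theta^2$. We consider two kernels, each with its order $r$:
\begin{itemize}
\item[(E)] \emph{The exact kernel.} Here $A_h(z)=A(z)$ for $z\ne0$, $A_h(0)=0$, and $r=4$.
\item[(C)] \emph{The corrected kernel.} Here $A_h(z)=\kappa(|z|/\sqrt h)A(z)$ and $r=p$.
\end{itemize}
In (C), $\kappa\ge0$ is a fixed smooth function that vanishes near $0$, equals $1$ on $[2,\infty)$, and satisfies
\begin{equation}\label{moments}
\int_0^\infty(1-\kappa(x))\,x^m\,\rd x=0\,,\qquad 1\le m\le2p\,.
\end{equation}
These conditions are compatible with $\kappa\ge0$. Indeed, let $\zeta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $[0,1]$. Choose $\zeta_m\in C_c^\infty(1,2)$ with $\int\zeta_m(x)x^n\,\rd x=\delta_{mn}$ for $1\le m,n\le2p$. Then
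\begin{equation*}
\kappa(x)=1-\zeta(x/\epsilon)+\sum_{m=1}^{2p}\zeta_m(x)\int_0^\infty\zeta(y/\epsilon)y^m\,\rd y
\end{equation*}
satisfies \eqref{moments}, and it is nonnegative for small $\epsilon$.

For a vector field $S$ on $I$, define
\begin{equation*}
(K(v)S)_i=\sum_{j\in I}w_j\,\chi(v_i)\chi(v_j)A_h(v_i-v_j)(S_i-S_j)\,.
\end{equation*}
The particle method is
\begin{equation}\label{scheme}
\dot v=F(v):=-K(v)s(v)\,,\qquad v_i(0)=V_i\,.
\end{equation}
We call a configuration admissible if $J>0$ and, in case (E), its particles are distinct. Solutions are understood to be admissible. The initial configuration is admissible, with $J=1$.

\begin{algorithm}[H]
\caption{Evaluation of the right-hand side of \eqref{scheme}}
\begin{algorithmic}[1]
\REQUIRE An admissible configuration $v$ and the values $f_0(V_i)$.
\ENSURE Densities $\rho_i$, scores $s_i$ and velocities $F_i(v)$.
\STATE Compute $J=\{v^1,v^2,v^3\}$ and $\rho_i=f_0(V_i)/J_i$ on the stencils of the nodes in $I$.
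\STATE Compute $s_i=(\cG_v\rho)_i/f_0(V_i)$ for $i\in I$.
\STATE Compute $F(v)=-K(v)s$.
\end{algorithmic}
\end{algorithm}

For fixed $p$, the first two steps take $\mathcal O(N)$ operations. The third takes $\mathcal O(N^2)$ operations by direct summation, as in \cite{CHWW,HW}.

\begin{proposition}\label{prop:structure}
Solutions of \eqref{scheme} conserve $\sum_{i\in I}w_i$, $\sum_{i\in I}w_iv_i$ and $\sum_{i\in I}w_i|v_i|^2$, and they satisfy
\begin{equation*}
\frac{\rd}{\rd t}\cH_h(v)=-\frac12\sum_{i,j\in I}w_iw_j\,\chi(v_i)\chi(v_j)\,(s_i-s_j)\cdot A_h(v_i-v_j)(s_i-s_j)\le0\,.
\end{equation*}
In case (C), the solution exists for all $t\ge0$ and every $h$, and its densities remain positive.
\end{proposition}

\begin{proof}
Symmetrizing in $i$ and $j$ gives
\begin{equation}\label{sym}
\sum_{i\in I}w_i\,\phi_i\cdot(K(v)S)_i=\frac12\sum_{i,j\in I}w_iw_j\,\chi(v_i)\chi(v_j)\,(\phi_i-\phi_j)\cdot A_h(v_i-v_j)(S_i-S_j)\,.
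\end{equation}
The right-hand side vanishes if $\phi$ is constant or $\phi=v$. The choice $\phi=S=s$ and \eqref{chain} give the entropy identity. In case (C), $F$ is smooth on $\{J>0\}$. Energy conservation bounds every $v_i$, and so bounds every $J_i$ from above. The entropy inequality then bounds every $J_i$ away from zero, so the solution stays in a compact subset of $\{J>0\}$.
\end{proof}

\section{Theoretical analysis}\label{sec:3}

We make the following assumptions, both on the initial datum.
\begin{itemize}
\item[] (A.1) $f_0$ is a smooth positive probability density on $\R^3$, and $f_0(v)\le C_0e^{-c_0|v|^2}$ for some $c_0,C_0>0$.
\item[] (A.2) $\nabla^k\log f_0$ is bounded for every $k\ge2$.
\end{itemize}
They hold for all nondegenerate Gaussians, for finite mixtures of Gaussians with a common covariance, and for every smooth positive density that is Gaussian outside a compact set.

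We use one known result on the nonlinear equation: under these assumptions, \eqref{landau} has a unique global solution with $f\in C^\infty([0,T];\mathcal S(\R^3))$ for every $T$, where $\mathcal S(\R^3)$ is the Schwartz space. Global existence and regularity at positive times are proved in \cite[Theorems 1.2 and 2.3]{GS}. Regularity up to $t=0$ follows from local well-posedness in Gaussian-weighted Sobolev spaces of every order $k\ge4$ \cite{HST}, together with uniqueness \cite{Fournier}.

\begin{theorem}[Convergence of the particle method]\label{thm:main}
Assume (A.1) and (A.2). Let $p\ge4$ be even, and let $r=4$ in case (E) and $r=p$ in case (C). For all $T,\eta>0$ there are $C,h_0>0$ such that, for $h\le h_0$, the solution of \eqref{scheme} exists on $[0,T]$. For all $t\le T$ and all $\varphi$ with $\|\varphi\|_{W^{r,\infty}}\le1$, it satisfies
\begin{equation}\label{weakerr}
\Big|\sum_{i\in I}w_i\varphi(v_i(t))-\int\varphi f_t\,\rd v\Big|+\Big|\cH_h(v(t))-\int f_t\log f_t\,\rd v\Big|\le Ch^{r-\eta}\,.
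\end{equation}
Moreover, with $\|u\|_{\rm in}^2=h^3\sum_{|V_i|\le R/2}|u_i|^2$,
\begin{equation}\label{strongerr}
\|v_i-\bT(V_i,t)\|_{\rm in}+h\,\|\log\rho_i-\log f_t(v_i)\|_{\rm in}+h^2\,\|s_i-\nabla\log f_t(v_i)\|_{\rm in}\le Ch^{r-\eta}\,.
\end{equation}
The constants depend only on $f_0,T,\eta,p,R_0,\theta_0$ and $\kappa$.
\end{theorem}

Since $N$ is of order $h^{-3}\log^2(1/h)$ and $\eta$ is arbitrary, the rate in terms of the number of particles is $N^{-r/3+\eta}$. The bounds \eqref{strongerr} also hold in the maximum norm over $|V_i|\le R/2$, with an additional factor $h^{-3/2}$. In particular, the computed density converges in relative error, uniformly over these particles.

In what follows $h$ is sufficiently small and $t\in[0,T]$. We write $a\lesssim b$ or $a=\mathcal O(b)$ if $|a|\le Cb$, and $a\lesssim_*b$ or $a=\mathcal O_*(b)$ if $|a|\le CR^Cb$, with $C$ independent of $h$ and $t$. The notation $\mathcal O(h^\infty)$ means $\mathcal O(h^m)$ for every $m$. By the choice of $R$,
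\begin{equation}\label{Rchoice}
e^{-cR^2}=\mathcal O(h^\infty)\,,\qquad R^Ce^{CR}\lesssim h^{-\eta}\qquad\text{for all }c,C,\eta>0\,.
\end{equation}
With $\jb v=(1+|v|^2)^{1/2}$, we use the norms
\begin{equation*}
\|u\|_{(k)}^2=h^3\sum_i\jb{V_i}^{-k}|u_i|^2\,,\qquad\|u\|=\|u\|_{(0)}\,,\qquad\|u\|_\infty=\max_i|u_i|\le h^{-3/2}\|u\|\,.
\end{equation*}
Finally, $u^\sharp_i=\sum_{|j-i|\le L}|u_j|$, where $L$ depends only on $p$ and may increase from line to line. Thus $\|u^\sharp\|_{(k)}\lesssim\|u\|_{(k)}$.

\subsection{The reference flow and consistency}

Put $\bar a=A*f$ and $\bar b=A*\nabla f$, so that $U[f]=-(\bar a\nabla\log f-\bar b)$. The particles near $|v|=2R$ feel the cutoff and do not follow $\bT$. We therefore compare all particles with the flow of the linear equation
\begin{equation}\label{linear}
\partial_tg=\nabla\cdot\big(\chi(\bar a\nabla g-\bar bg)\big)\,,\qquad g_0=f_0\,.
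\end{equation}
Let $\cB$ be the class of functions on $[0,T]\times\R^3$ that are bounded, together with each of their derivatives in time and velocity, uniformly in $R$.

\begin{lemma}\label{lem:ref}
Under (A.1) and (A.2), the following statements hold.
\begin{itemize}
\item[(i)] $c\jb v^{-3}I_3\preceq\bar a\preceq C\jb v^{-1}I_3$ and $|\nabla\bar a|+|\partial_t\bar a|\lesssim\jb v^{-2}$.
\item[(ii)] Equation \eqref{linear} has a positive solution with $|\log(g/f_0)|\lesssim\jb v$ and $\nabla\log(g/f_0)\in\cB$. The function $f$ satisfies the same two bounds. On $\{|v|\le2R/3\}$, the function $\log(g/f)$ and each of its velocity derivatives are $\mathcal O(h^\infty)$.
\item[(iii)] Let $X(V,t)$ be the flow of $-\chi(\bar a\nabla\log g-\bar b)$, and put $\sigma=(\nabla\log g_t)(X)$. Then $X-V$ and $\sigma-\nabla\log f_0$ belong to $\cB$, the maps $X(\cdot,t)$ are uniformly bi-Lipschitz, and $g_t(X)\det\nabla X=f_0$. Furthermore, $X=V$ for $|V|\ge2R$, and $X-\bT=\mathcal O(h^\infty)$ for $|V|\le R/2$.
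\end{itemize}
\end{lemma}

The proof is given in Appendix \ref{app:A}. By (ii) and (A.1), both $g-f$ and $(1-\chi)g$ are $\mathcal O(h^\infty)$ in every Schwartz seminorm.

We also write $X=X(t)$ for the configuration $X_i=X(V_i,t)$, and set $\theta_i=\theta(X_i)$ and $\chi_i=\chi(X_i)$. The quantities \eqref{score} for this configuration are denoted by $\bar J,\bar\rho,\bar s$. They are restrictions to the grid of smooth functions of $V$, defined by the same formulas.

\begin{lemma}[Consistency]\label{lem:cons}
On $\{|V|\le3R\}$, the function $\bar J$ is bounded below by a positive constant, each of its derivatives is bounded, and
\begin{equation}\label{cons1}
|\nabla^k\bar\rho|\lesssim\jb V^kf_0\,,\qquad\log\bar\rho=\log g_t(X)+\mathcal O_*(h^p)\,,\qquad\bar s=\sigma+\mathcal O_*(h^p)\,.
\end{equation}
For $i\in I$,
\begin{equation}\label{cons2}
a^h_i:=\sum_jw_j\chi_jA_h(X_i-X_j)=\bar a(X_i)+\mathcal O_*(h^2)\,,\qquad\dot X_i=F_i(X)+\mathcal O_*(h^r)\,.
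\end{equation}
\end{lemma}

The proof is given in Appendix \ref{app:B}.

\subsection{Stability}

Let $\cN_t$ be the convex set of configurations $X(t)+e$, where $e$ is supported in $I$ and $\|e\|_\infty\le h^2$. On this set, $|v_i-v_j|$ is comparable to $|V_i-V_j|$. For both kernels,
\begin{equation}\label{kernel}
|A_h(z)|\lesssim|z|^{-1}\,,\qquad|\nabla A_h(z)|\lesssim|z|^{-2}\qquad(z\ne0)\,.
\end{equation}
To estimate the sums that arise, define
\begin{equation*}
\Gamma(y)=(|y|+h)^{-1}+(|y|+h)^{-2}\,,\qquad(\cS u)_i=h^3\sum_j\Gamma(V_i-V_j)\jb{V_j}^{-10}|u_j|\,.
\end{equation*}
Then
\begin{equation}\label{sums}
\sum_jw_j\Gamma(V_i-V_j)\lesssim\jb{V_i}^{-1}\,,\qquad\|\cS u\|_{(3)}\lesssim\|u\|_{(6)}\,.
\end{equation}
For the terms with $|V_i-V_j|\le1$, this follows from $h^3\sum_{|V_j|\le1}\Gamma(V_j)\lesssim1$ and Young's convolution inequality. For the other terms, use $\Gamma(V_i-V_j)\lesssim\jb{V_j}/\jb{V_i}$, the Cauchy--Schwarz inequality, and $h^3\sum_i\jb{V_i}^{-5}\lesssim1$.

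Since $|\nabla\log f_0|\lesssim\jb V$ and $hR\to0$, the values of $f_0$ at points of $\{|V|\le4R\}$ at distance $\mathcal O(h)$ are comparable. We use this fact without further comment. The next lemma collects some rough bounds.

\begin{lemma}\label{lem:rough}
Every $v\in\cN_t$ is admissible, with $J$ bounded above and below by positive constants, and $\|s(v)\|_\infty\lesssim R$ on $I$. Let $|\cdot|_\circ$ be either $\|\cdot\|$ or $\|\cdot\|_\infty$ on $I$, and let $\osc a=\max_i\osc_ia$. Then
\begin{gather*}
|s'(v)b|_\circ\lesssim h^{-2}|b|_\circ\,,\qquad|s''(v)[a,b]|_\circ\lesssim h^{-3}(\osc a)\,|b|_\circ\,,\\
|K(v)S|_\circ\lesssim_*|S|_\circ\,,\qquad|K'(v)[a]S|_\circ\lesssim_*\min\big\{\|a\|_\infty|S|_\circ\,,\ |a|_\circ\|S\|_\infty\big\}\,.
\end{gather*}
In particular, $F$ is Lipschitz on $\cN_t$ in both norms, with constant $\mathcal O_*(h^{-2})$.
\end{lemma}

\begin{proof}
Each $J_j$ is a fixed cubic polynomial in the quotients $(v_k-v_j)/h$, with $k$ in the stencil of $j$. On $\cN_t$ these quotients are bounded, and they differ from those of $X$ by $\mathcal O(h)$. Hence $J=\bar J+\mathcal O(h)$. By \eqref{chain},
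\begin{equation*}
s_i=-\sum_j\frac{w_j}{w_i}\,\nabla_{v_i}\log J_j\,.
\end{equation*}
This is $h^{-1}$ times a function of finitely many such quotients, with bounded derivatives. The bounds on $s'$ and $s''$ follow. The bound on $s$ then follows from that on $s'$ and \eqref{cons1}. The bounds on $K$ and $K'$ follow from \eqref{kernel} and Schur's test, because $h^3\sum_{j\in I}\Gamma(V_i-V_j)\lesssim R^2$ for $i\in I$.
\end{proof}

A Lipschitz constant of order $h^{-2}$ is too large for Gronwall's inequality. The following lemma identifies the part of the score perturbation that is responsible for it. We abbreviate $\cG=\cG_X$ and $\cD=\cD_X$, and write $\cG_k$ for the components of $\cG$. By \eqref{oscbound}, $(\cG u)_i=\sum_j\gamma_{ij}u_j$, where the sum runs over the stencil of $i$, $|\gamma_{ij}|\lesssim h^{-1}$, and $\sum_j\gamma_{ij}=0$. Consequently,
\begin{equation}\label{comm}
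|(\cG u)_i|\lesssim h^{-1}\osc_iu\,,\qquad|(\cG(cu))_i-c_i(\cG u)_i|\lesssim h^{-1}(\osc_ic)\,u^\sharp_i\,.
\end{equation}

\begin{lemma}[Structure of the score perturbation]\label{lem:structure}
Let $v=X+e\in\cN_t$ and $\xi=\cD e$. There are finitely supported grid functions $\psi$ and $\varepsilon$ such that
\begin{equation}\label{decomp}
s(v)-\bar s=-\cG\psi+\varepsilon\,,\qquad
\Big|\psi-\frac{\xi}{\bar J^2}\Big|\lesssim\jb Ve^\sharp\,,\qquad
|\varepsilon|\lesssim\jb V\xi^\sharp+\jb V^2e^\sharp\,.
\end{equation}
\end{lemma}

\begin{proof}
All perturbations below vanish for $|V_i|\ge2R+Ch$. We repeatedly use \eqref{oscbound} together with $\osc_iX\lesssim h$ and $e^\sharp\lesssim h^2$. Expanding the bracket gives
\begin{equation*}
J-\bar J=\xi+\mathcal O\big(h^{-2}(e^\sharp)^2+h^{-3}(e^\sharp)^3\big)=\xi+\mathcal O(e^\sharp)\,.
\end{equation*}
Also $(J-\bar J)^2\lesssim h^{-2}(e^\sharp)^2\lesssim e^\sharp$. Therefore
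\begin{equation*}
\rho-\bar\rho=-f_0\psi_0\,,\qquad\psi_0=\xi/\bar J^2+\mathcal O(e^\sharp)\,.
\end{equation*}

Consider the first component of the score. By trilinearity,
\begin{align*}
f_0(s^1-\bar s^1)={}&\cG_1(\rho-\bar\rho)+\{\bar\rho,e^2,X^3\}+\{\bar\rho,X^2,e^3\}\\
&+\{\bar\rho,e^2,e^3\}+\{\rho-\bar\rho,e^2,X^3\}+\{\rho-\bar\rho,X^2,e^3\}+\{\rho-\bar\rho,e^2,e^3\}\,.
\end{align*}
Since $\osc_i\bar\rho\lesssim h\jb Vf_0$, the second line is $\mathcal O\big(f_0(\jb Ve^\sharp+\psi_0^\sharp)\big)$. By \eqref{comm},
\begin{equation*}
\cG_1(\rho-\bar\rho)=-f_0\,\cG_1\psi_0+\mathcal O\big(\jb Vf_0\psi_0^\sharp\big)\,.
\end{equation*}

The two remaining brackets have size $e^\sharp/h$. To treat them, put
\begin{equation*}
\pi=f_0^{-1}(\nabla X)^{-\top}\nabla\bar\rho=\bar J^{-1}(\nabla X)^{-\top}\nabla\log\bar\rho\,,
\end{equation*}
so that $|\pi|+|\nabla\pi|\lesssim\jb V$. For $j$ in the stencil of $i$, Taylor's formula gives
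\begin{equation*}
\bar\rho_j=\bar\rho_i+f_0(V_i)\,\pi_i\cdot(X_j-X_i)+\mathcal O\big(h^2\jb{V_i}^2f_0(V_i)\big)\,.
\end{equation*}
Insert this expansion into the two brackets at node $i$. Constants contribute nothing, and the remainder contributes $\mathcal O(\jb V^2f_0e^\sharp)$. By antisymmetry, the linear part contributes $f_0$ times
\begin{equation*}
\pi^1\cG_2e^2-\pi^2\cG_1e^2+\pi^1\cG_3e^3-\pi^3\cG_1e^3
=\pi^1\xi-\sum_{k=1}^3\pi^k\cG_1e^k
=\pi^1\xi-\cG_1(\pi\cdot e)+\mathcal O(\jb Ve^\sharp)\,.
\end{equation*}
This proves the first component of \eqref{decomp} with $\psi=\psi_0+\pi\cdot e$. The other components follow by cyclic permutation, with the same $\psi$.
\end{proof}

For vector fields supported in $I$, we use the inner product
\begin{equation*}
(a,b)_t=h^3\sum_im_i\,a_i\cdot\bar a(t,X_i)^{-1}b_i\,,\qquad m_i=\jb{V_i}^{-6}\,,\qquad\tn a_t^2=(a,a)_t\,.
\end{equation*}
By Lemma \ref{lem:ref}, the time derivative of $\bar a(t,X_i(t))$ is $\mathcal O(\jb{V_i}^{-2})$, and the inverse of this matrix has eigenvalues between $c\jb{V_i}$ and $C\jb{V_i}^3$. Hence, for fixed $a$ and $b$,
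\begin{equation}\label{metric}
\|a\|_{(5)}\lesssim\tn a_t\lesssim\|a\|_{(3)}\,,\qquad|\partial_t(a,b)_t|\lesssim R\,\tn a_t\tn b_t\,.
\end{equation}
In particular, $\tn\cdot_t$ and $\|\cdot\|$ are equivalent up to a power of $R$.

\begin{proposition}[Stability]\label{prop:stab}
If $e$ is supported in $I$ and $\|e\|_\infty\le h^{9/4}$, then
\begin{equation*}
\big(e,F(X+e)-F(X)\big)_t\le CR\,\tn e_t^2\,.
\end{equation*}
\end{proposition}

\begin{proof}
Write $v=X+e$, $s=s(v)$, $\bar a_i=\bar a(t,X_i)$, and
\begin{equation*}
Z_i=\sum_jw_j\chi_jA_h(X_i-X_j)(s_j-\bar s_j)\,.
\end{equation*}
Then
\begin{align*}
\big(e,F(v)-F(X)\big)_t={}&\underbrace{-\big(e,\chi\bar a(s-\bar s)\big)_t}_{I_1}\ \underbrace{-\,\big(e,\chi(a^h-\bar a)(s-\bar s)\big)_t}_{I_2}\\
&+\underbrace{(e,\chi Z)_t}_{I_3}\ \underbrace{-\,\big(e,(K(v)-K(X))s\big)_t}_{I_4}\,.
\end{align*}
Let $\xi,\psi,\varepsilon$ be as in Lemma \ref{lem:structure}, and set $\Xi=\|\theta\xi\|_{(6)}$. Since $\osc_i\theta\lesssim h$ and $h|\xi|\lesssim e^\sharp$,
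\begin{equation}\label{shift}
(\theta+h)\,\xi^\sharp\lesssim(\theta\xi)^\sharp+e^\sharp\,.
\end{equation}

In $I_1$ the matrices $\bar a_i$ cancel. By \eqref{decomp} and \eqref{sbp},
\begin{equation*}
I_1=-h^3\sum_i\psi_i\,\big(\cD(m\chi e)\big)_i-h^3\sum_im_i\chi_i\,e_i\cdot\varepsilon_i\,.
\end{equation*}
Because $\chi=\theta^2$, we have $\osc_i(m\chi)\lesssim hm_i(\theta_i+h)$. Thus \eqref{comm} gives
\begin{equation*}
\cD(m\chi e)=m\theta^2\xi+\mathcal O\big(m(\theta+h)e^\sharp\big)\,.
\end{equation*}
Using \eqref{decomp}, \eqref{shift} and Young's inequality, we obtain
\begin{align*}
I_1&\le-h^3\sum_i\frac{m_i\theta_i^2\xi_i^2}{\bar J_i^2}+Ch^3\sum_im_i\Big(\jb{V_i}\,e_i^\sharp\,(\theta\xi)^\sharp_i+\jb{V_i}^2(e^\sharp_i)^2\Big)\\
&\le-c\,\Xi^2+C\|e\|_{(4)}^2\le-c\,\Xi^2+CR\,\tn e_t^2\,.
\end{align*}

For $I_2$, the bounds \eqref{cons2}, \eqref{decomp} and \eqref{shift} give
\begin{equation*}
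|\chi(a^h-\bar a)(s-\bar s)|\lesssim_*h\big((\theta\xi)^\sharp+e^\sharp\big)\,.
\end{equation*}
Since $hR^C\to0$, it follows that $|I_2|\lesssim\tn e_t(\Xi+\tn e_t)$.

For $I_3$, fix $i\in I$ and put $\Phi_j=f_0(V_j)\chi_jA_h(X_i-X_j)$. Applying \eqref{sbp} to each row of $\Phi$ gives
\begin{equation*}
Z_i=h^3\sum_j\big(\psi_j(\cD\Phi)_j+\Phi_j\varepsilon_j\big)\,.
\end{equation*}
We claim that
\begin{equation*}
|\Phi_j|+h^{-1}\osc_j\Phi\lesssim\jb{V_j}f_0(V_j)(\theta_j+h)\,\Gamma(V_i-V_j)\,.
\end{equation*}
If $|V_i-V_j|$ exceeds a large multiple of $h$, this follows from \eqref{kernel} and the mean value theorem. Otherwise, all values of the kernel on the stencil of $j$ are $\mathcal O(h^{-1})$, including the value zero at $i$, while $\Gamma(V_i-V_j)$ is of order $h^{-2}$. This proves the claim. Together with \eqref{comm}, \eqref{decomp}, \eqref{shift} and (A.1), it yields $|Z|\lesssim\cS\big((\theta\xi)^\sharp+e^\sharp\big)$. By \eqref{sums} and \eqref{metric}, $|I_3|\lesssim\tn e_t(\Xi+\tn e_t)$.

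In $I_4$ we write $s=\bar s+(s-\bar s)$. By Lemma \ref{lem:rough},
\begin{equation*}
\|(K(v)-K(X))(s-\bar s)\|\lesssim_*\|e\|_\infty h^{-2}\|e\|\le h^{1/4}\|e\|\,.
\end{equation*}
For distinct $i,j\in I$, \eqref{cons1} and the Lipschitz bound on $\sigma$ give $|\bar s_i-\bar s_j|\lesssim|V_i-V_j|$. Also $|\nabla\chi|\lesssim R^{-1}\lesssim|V_i-V_j|^{-1}$. Hence \eqref{kernel} and \eqref{sums} imply
\begin{equation*}
\big|\big((K(v)-K(X))\bar s\big)_i\big|\lesssim\sum_{j\ne i}w_j\frac{|e_i|+|e_j|}{|V_i-V_j|}\lesssim\jb{V_i}^{-1}|e_i|+(\cS e)_i\,.
\end{equation*}
The norm $\|\cdot\|_{(3)}$ of the right-hand side is $\mathcal O(\|e\|_{(5)})$. Therefore $|I_4|\lesssim\tn e_t^2$.

Adding the four bounds and absorbing the terms $\tn e_t\,\Xi$ by Young's inequality completes the proof.
\end{proof}

\subsection{Proof of the error estimate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\eta\le1/8$. The error $e=v-X$ is supported in $I$ and vanishes at $t=0$. As long as $\|e\|_\infty\le h^{9/4}$, Proposition \ref{prop:stab}, \eqref{cons2} and \eqref{metric} give
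\begin{equation*}
\frac{\rd}{\rd t}\tn e_t^2\le CR\,\tn e_t^2+CR^Ch^{2r}\,.
\end{equation*}
By Gronwall's inequality and \eqref{Rchoice},
\begin{equation}\label{ebound}
\|e(t)\|\le CR^Ce^{CRT}h^r\lesssim h^{r-\eta/2}\,.
\end{equation}
Since $r\ge4$, this gives $\|e\|_\infty\lesssim h^{5/2-\eta/2}$, which is less than $h^{9/4}/2$ for small $h$. By continuity and Lemma \ref{lem:rough}, the solution exists and satisfies \eqref{ebound} on all of $[0,T]$.

We have $|\log\rho-\log\bar\rho|\lesssim h^{-1}e^\sharp$ and $\|s-\bar s\|\lesssim h^{-2}\|e\|$. Combining these bounds with \eqref{ebound}, \eqref{cons1} and Lemma \ref{lem:ref} proves \eqref{strongerr}. Here we use that $|X_i|\le2R/3$ when $|V_i|\le R/2$, that $|\nabla\log f|\lesssim\jb v$, and that $\nabla^2\log f$ is bounded.

For \eqref{weakerr}, replacing $v$ by $X$ changes the observable by $\mathcal O(\|e\|)$. It changes the entropy by $\mathcal O(R\|e\|)$, by \eqref{chain} and the bound on $s$ in Lemma \ref{lem:rough}. Moreover,
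\begin{equation*}
\sum_{i\notin I}w_i=\mathcal O(h^\infty)\,,\qquad\cH_h(X)=\sum_{i\in\Z^3}w_i\log g_t(X_i)+\mathcal O_*(h^p)\,.
\end{equation*}
The trapezoidal estimate \eqref{trap} with $k=r$, followed by a change of variables, gives
\begin{equation*}
\sum_{i\in\Z^3}w_i\varphi(X_i)=\int\varphi g_t+\mathcal O(h^r)\,,\qquad
\sum_{i\in\Z^3}w_i\log g_t(X_i)=\int g_t\log g_t+\mathcal O(h^r)\,.
\end{equation*}
By Lemma \ref{lem:ref}(ii), replacing $g$ by $f$ in these integrals costs $\mathcal O(h^\infty)$.
\end{proof}

\section{Time discretization}\label{sec:4}

We now discretize \eqref{scheme} in time without losing the order, the conservation laws or the entropy inequality. We apply the construction of \cite{CH} to the symmetric operator $K$.

Let $q=r/2$ and $t_n=n\Delta t$. On $[t_n,t_{n+1}]$, let $\tau_1,\dots,\tau_q$ be the Gauss--Legendre nodes, with weights $b_k\Delta t>0$. Let $P$ be the $L^2$ projection in time onto polynomials of degree at most $q-1$. Given $v^n$, we seek a polynomial curve $v(t)$ of admissible configurations, of degree at most $q$, such that
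\begin{equation}\label{full}
v(t_n)=v^n\,,\qquad\dot v(\tau_k)=-K(v(\tau_k))\,S(\tau_k)\quad(1\le k\le q)\,,\qquad S=P\big[s(v(\cdot))\big]\,.
\end{equation}
We then set $v^{n+1}=v(t_{n+1})$, starting from $v^0_i=V_i$. The associated fixed-point iteration evaluates the right-hand side on the current curve, interpolates it at the nodes, and integrates from $v^n$.

\begin{proposition}
Every solution of \eqref{full} conserves mass, momentum and energy from $t_n$ to $t_{n+1}$, and satisfies $\cH_h(v^{n+1})\le\cH_h(v^n)$.
\end{proposition}

\begin{proof}
The Gauss rule is exact up to degree $2q-1$. It therefore integrates $\sum_iw_i\dot v_i$ and $\sum_iw_iv_i\cdot\dot v_i$ exactly, and both vanish at the nodes by \eqref{sym}. Since $\dot v$ has degree at most $q-1$, \eqref{chain} gives
\begin{equation*}
\cH_h(v^{n+1})-\cH_h(v^n)=\int_{t_n}^{t_{n+1}}\sum_iw_iS_i\cdot\dot v_i\,\rd t=-\Delta t\sum_{k=1}^qb_k\sum_iw_i\,S_i(\tau_k)\cdot\big(K(v(\tau_k))S(\tau_k)\big)_i\,.
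\end{equation*}
The last expression is nonpositive by \eqref{sym}.
\end{proof}

\begin{theorem}[Convergence of the fully discrete scheme]\label{thm:full}
In the setting of Theorem \ref{thm:main}, let $\Delta t\le h^\nu$, where $\nu=3$ if $r=4$, and $\nu>2$ is any fixed number if $r\ge6$. For sufficiently small $h$ and every $n$ with $t_{n+1}\le T$, the fixed-point iteration started from the constant curve $v^n$ converges to a solution of \eqref{full}. The resulting configurations satisfy \eqref{weakerr} and \eqref{strongerr} at every $t_n\le T$, with constants that also depend on $\nu$.
\end{theorem}

\begin{proof}
Note that $\Delta t^q\le h^r$ and $R^C\Delta t\,h^{-2}\to0$ for every $C$. On each step, let $\hat X$ be the polynomial with $\hat X(t_n)=X(t_n)$ and $\partial_t\hat X=P\dot X$. Then $\hat X(t_{n+1})=X(t_{n+1})$, and
\begin{equation*}
\hat X-X=\mathcal O(\Delta t^{q+1})\,,\qquad\partial_t\hat X-\dot X=\mathcal O(\Delta t^q)\,.
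\end{equation*}
Set $y_n=\tn{v^n-X(t_n)}_{t_n}$, so that $y_0=0$. We argue by induction, assuming $y_n\le h^{r-1/8}$. This implies $\|v^n-X(t_n)\|_\infty\lesssim_*h^{r-13/8}$. All suprema below are taken over $[t_n,t_{n+1}]$.

\emph{Solvability.} Consider the polynomial curves of degree at most $q$ that start at $v^n$ and stay in $\cN_{t_n}$. By Lemma \ref{lem:rough}, the image of such a curve under the iteration stays within $\mathcal O_*(\Delta t)$ of $v^n$ in the maximum norm, so it remains in $\cN_{t_n}$. The same lemma shows that the iteration has Lipschitz constant $\mathcal O_*(\Delta t\,h^{-2})$. It is therefore a contraction. Let $v$ be its fixed point and put $E=v-\hat X$. The curves $X$ and $\hat X$ also stay in $\cN_{t_n}$.

\emph{Variation within a step.} By Lemmas \ref{lem:cons} and \ref{lem:rough}, $s(\hat X)=\sigma+\mathcal O_*(h^r)$. Since $P\sigma-\sigma=\mathcal O(\Delta t^q)$, we get
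\begin{equation}\label{timecons}
(P-1)s(\hat X)=\mathcal O_*(h^r)\,,\qquad\partial_t\hat X=F(\hat X)+\mathcal O_*(h^r)\,.
\end{equation}
Thus $\hat X$ satisfies the collocation equations in \eqref{full} up to $\mathcal O_*(h^r)$. Subtracting and using Lemma \ref{lem:rough}, we find in both norms
\begin{equation*}
\sup|\dot E|_\circ\lesssim_*h^{-2}\sup|E|_\circ+h^r\,.
\end{equation*}
Since $R^C\Delta t\,h^{-2}\to0$, it follows that
\begin{equation}\label{within}
\sup\tn E_{t_n}+\Delta t\sup\tn{\dot E}_{t_n}\lesssim y_n+h^r\,,\qquad
\sup\|E\|_\infty+h^2\sup\|\dot E\|_\infty\lesssim_*h^{r-13/8}\,.
\end{equation}
In particular, $\|E\|_\infty\le h^{9/4}$ throughout the step.

\emph{The projection error.} Write $s(v)-s(\hat X)=M(t)E(t)$, where $M=\int_0^1s'(\hat X+\lambda E)\,\rd\lambda$. We have $\osc(\hat X(t)-\hat X(\tau_k))\lesssim h\Delta t$. The bound on $s''$ and \eqref{within} then give, in the operator norm associated with $\|\cdot\|$,
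\begin{equation*}
\|M(t)-M(\tau_k)\|\lesssim_*h^{-3}\Delta t\,\big(h+h^{r-29/8}\big)\lesssim h^\mu\,.
\end{equation*}
Here $\mu=3/8$ if $r=4$, and $\mu=\nu-2$ if $r\ge6$. The polynomial $(P-1)E$ is a multiple of the Legendre polynomial of degree $q$, so it vanishes at each $\tau_k$. We may therefore replace $M$ by $M-M(\tau_k)$ when evaluating $(P-1)[ME]$ at $\tau_k$. Together with \eqref{timecons}, this gives
\begin{equation*}
\|S(\tau_k)-s(v(\tau_k))\|\lesssim_*h^r+h^\mu\sup\|E\|\,.
\end{equation*}
Replacing $\hat X$ by $X$ in the argument of $F$ costs $\mathcal O_*(h^{-2}\Delta t^{q+1})$. At each node we thus have
\begin{equation*}
\dot E=F(X+E)-F(X)+d_k\,,\qquad\|d_k\|\lesssim_*h^r+h^\mu\sup\|E\|\,.
\end{equation*}

\emph{The energy estimate.} Proposition \ref{prop:stab} and \eqref{within} now imply
\begin{equation*}
\big(E(\tau_k),\dot E(\tau_k)\big)_{\tau_k}\le CR\,y_n^2+CR^Ch^{2r}\,.
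\end{equation*}
By \eqref{metric} and \eqref{within}, the same bound holds with the inner product at time $t_n$. The polynomial $(E,\dot E)_{t_n}$ has degree at most $2q-1$, so the Gauss rule integrates it exactly. Using \eqref{metric} once more to pass from $t_n$ to $t_{n+1}$, we obtain
\begin{equation*}
y_{n+1}^2\le(1+CR\,\Delta t)\,y_n^2+C\Delta t\,R^Ch^{2r}\,.
\end{equation*}
Iterating gives $y_{n+1}\le CR^Ce^{CRT}h^r$. For small $h$ this is at most $h^{r-1/8}$, which closes the induction. Hence \eqref{ebound} holds at every $t_n\le T$, and the estimates follow as in the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:5}

For particles that start on a grid, the Jacobian formula for the density determines the score explicitly. With an antisymmetric discrete Jacobian, the resulting method is conservative, dissipates entropy, and is stable near the smooth solutions considered here. Under (A.1) and (A.2), and on bounded time intervals, it converges to the Landau--Coulomb solution at order four in $h$ with the exact kernel, and at any prescribed even order with a corrected kernel, up to an arbitrarily small loss in the exponent.

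The analysis does not cover randomly sampled particles with a trained network, and its constants are not uniform in $T$ or $p$. We have reported no computations, so the resolution at which the asymptotic rates become visible remains to be tested. For long times the Lagrangian grid may become strongly distorted. A conservative remapping that retains the order would be useful there, and also for spatially inhomogeneous problems.

\appendix

\section{Proof of Lemma \ref{lem:ref}}\label{app:A}

We use Oleinik's theorem on degenerate parabolic equations \cite[Section 3.2]{SV}. Suppose that $a\succeq0$, and that $a,\beta,c$ are bounded on $[0,T]\times\R^3$ together with all their derivatives. Then the problem
\begin{equation}\label{oleinik}
\partial_t\omega=a:\nabla^2\omega+\beta\cdot\nabla\omega+c\,\omega\,,\qquad\omega(0)=1\,,
\end{equation}
has a solution that is bounded together with all its derivatives. The bounds depend only on $T$ and on the bounds for the coefficients; no ellipticity is needed. Bounded classical solutions of such equations obey the maximum principle, so $e^{-Ct}\le\omega\le e^{Ct}$.

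\emph{The coefficients.} Split $A$ into a compactly supported integrable part and a smooth part whose derivatives of order $k$ are $\mathcal O(\jb z^{-1-k})$. Since $f$ is Schwartz and $\partial_tf$ is the divergence of a Schwartz field,
\begin{equation}\label{symbol}
|\nabla^k\bar a|\lesssim\jb v^{-1-k}\,,\qquad|\partial_t^j\nabla^k\bar a|\lesssim\jb v^{-2-k}\qquad(k\ge0,\ j\ge1)\,.
\end{equation}
Also $\bar b=\nabla\cdot\bar a$, and $|\nabla^k\chi|\lesssim\jb v^{-k}$ uniformly in $R\ge1$. We allow $R=\infty$, meaning $\chi=1$. Equation \eqref{linear} reads
\begin{equation*}
\partial_tg=a:\nabla^2g+\beta_0\cdot\nabla g+c_1g\,,\qquad a=\chi\bar a\,,\quad\beta_0=\bar a\nabla\chi\,,\quad c_1=-\nabla\cdot(\chi\bar b)\,.
\end{equation*}
The matrix $a$ satisfies \eqref{symbol}, and $\beta_0$, $c_1$ and all their derivatives are $\mathcal O(\jb v^{-2})$.

\emph{Removing the growth at infinity.} Put
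\begin{equation*}
u_0=\log f_0\,,\qquad u_1(t)=\int_0^t\nabla u_0\cdot a(t')\nabla u_0\,\rd t'\,,\qquad u=u_0+u_1\,.
\end{equation*}
By (A.2), $|\nabla u_0|\lesssim\jb v$, so $|u_1|\lesssim\jb v$. A velocity derivative of $u_1$ either falls on $a$, which gains a factor $\jb v^{-1}$, or on a factor $\nabla u_0$, which becomes bounded. Hence $\nabla u_1\in\cB$. The function $g=e^u\omega$ solves \eqref{linear} if and only if $\omega$ solves \eqref{oleinik} with
\begin{equation*}
\beta=\beta_0+2a\nabla u\,,\qquad c=a:\nabla^2u+2\nabla u_1\cdot a\nabla u_0+\nabla u_1\cdot a\nabla u_1+\beta_0\cdot\nabla u+c_1\,.
\end{equation*}
The unbounded term $\nabla u_0\cdot a\nabla u_0$ has been cancelled by $\partial_tu_1$, and $a,\beta,c\in\cB$. Therefore $\log\omega\in\cB$, which gives the two bounds on $g$ in (ii).

For $R=\infty$, both $g$ and $f$ are bounded classical solutions of \eqref{linear}, so they coincide. This gives the same bounds for $f$. In particular $f\ge c$ on the unit ball. For a unit vector $n$, it follows that
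\begin{equation*}
n\cdot\bar a(v)n\ge c\jb v^{-3}\int_{|v_*|\le1}|(v-v_*)\times n|^2\,\rd v_*\ge c\jb v^{-3}\int_{|v_*|\le1}|v_*\times n|^2\,\rd v_*\,.
\end{equation*}
Together with \eqref{symbol}, this proves (i).

\emph{The effect of the cutoff.} On $\{|v|\le R\}$, the function $u$ and the coefficients of \eqref{oleinik} are the same as for $R=\infty$. The difference $\omega_R-\omega_\infty$ solves the same equation there, vanishes at $t=0$, and is bounded by a constant $C_1$. For a suitable $C_2$ and every $\lambda\ge1$, the function
\begin{equation*}
C_1\exp\big(\lambda(\jb v-\jb R)+C_2\lambda^2t\big)
\end{equation*}
is a supersolution that is at least $C_1$ on $\{|v|=R\}$. Take $\lambda=R/(10C_2T)$. For large $R$, the maximum principle gives $|\omega_R-\omega_\infty|\lesssim e^{-cR^2}$ on $\{|v|\le3R/4\}$. Interpolating on unit balls with the uniform bounds on higher derivatives gives an estimate of the same form for each velocity derivative on $\{|v|\le2R/3\}$. Since $g/f=\omega_R/\omega_\infty$ there, (ii) follows from \eqref{Rchoice}.

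\emph{The flow.} By (ii) and \eqref{symbol}, the field $-\chi(\bar a\nabla\log g-\bar b)$ belongs to $\cB$. It vanishes for $|v|\ge2R$, and \eqref{linear} is its continuity equation. It differs from $U[f]\in\cB$ by $\mathcal O(h^\infty)$ on $\{|v|\le2R/3\}$. For large $R$, trajectories of either field that start in $\{|V|\le R/2\}$ stay in this set. The statements about $X$ follow from Gronwall's inequality and Liouville's formula, and the statement about $\sigma$ follows from (ii) and (A.2). \qed

\section{Proof of Lemma \ref{lem:cons}}\label{app:B}

Lemma \ref{lem:bracket}(iii) shows that $\bar J-\det\nabla X$ and each of its derivatives are $\mathcal O_*(h^p)$ on $\{|V|\le4R\}$. Since $|\nabla^kf_0|\lesssim\jb V^kf_0$, the statements about $\bar J$ and $\bar\rho$ follow. In addition, $\bar\rho-g_t(X)$ and each of its derivatives are $\mathcal O_*(h^pf_0)$. A second application of Lemma \ref{lem:bracket}(iii), with \eqref{cont} written for $g$ and $X$, gives $\bar s=\sigma+\mathcal O_*(h^p)$.

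To prove \eqref{cons2}, we use the trapezoidal estimate
\begin{equation}\label{trap}
\Big|h^3\sum_{j\in\Z^3}\Phi(hj)-\int\Phi\Big|\le C_kh^k\|\nabla^k\Phi\|_{L^1}\,,\qquad\Phi\in W^{k,1}(\R^3)\,,\quad k\ge4\,,
\end{equation}
which follows from Poisson's summation formula. Fix $i\in I$, omit the time variable, and define
\begin{equation*}
\Phi^a(y)=f_0(V_i+y)\,\chi(X(V_i+y))\,A_h\big(X_i-X(V_i+y)\big)\,,\qquad
\Phi^F(y)=\Phi^a(y)\big(\sigma(V_i)-\sigma(V_i+y)\big)\,.
\end{equation*}
Both functions are supported in $\{|y|\le4R\}$. By \eqref{cons1}, \eqref{kernel} and \eqref{sums},
\begin{equation*}
a_i^h=h^3\sum_{j\ne0}\Phi^a(hj)\,,\qquad F_i(X)=-\chi_ih^3\sum_{j\ne0}\Phi^F(hj)+\mathcal O_*(h^p)\,.
\end{equation*}

\emph{The integrals.} A change of variables gives
\begin{equation*}
\int\Phi^a=\big(A_h*(\chi g)\big)(X_i)\,,\qquad
\int\Phi^F=\big(A_h*(\chi g)\big)(X_i)\,\sigma(V_i)-\big(A_h*(\chi\nabla g)\big)(X_i)\,.
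\end{equation*}
We may replace $\chi g$ by $f$ and $\chi\nabla g$ by $\nabla f$ at a cost $\mathcal O(h^\infty)$. In case (C), polar coordinates and \eqref{moments} show that $\int(A-A_h)(z)z^\alpha\,\rd z=0$ for $|\alpha|\le2p-1$. Since $A-A_h$ is supported in $\{|z|\le2\sqrt h\}$, Taylor's formula allows us to replace $A_h$ by $A$ at a cost $\mathcal O_*(h^p)$. In both cases, therefore,
\begin{equation*}
\int\Phi^a=\bar a(X_i)+\mathcal O_*(h^p)\,,\qquad-\chi_i\int\Phi^F=\dot X_i+\mathcal O_*(h^p)\,.
\end{equation*}
It remains to compare the sums with the integrals.

\emph{Case (C).} Both integrands are smooth and vanish at $y=0$. Their derivatives of order $k$ are $\mathcal O_*(h^{-(1+k)/2})$. By \eqref{trap}, the quadrature errors are $\mathcal O_*(h^{(k-1)/2})$ for every $k\ge4$, and hence $\mathcal O(h^\infty)$.

\emph{Case (E).} Suppose that $\Phi$ is compactly supported and smooth away from the origin. Suppose also that $|\nabla^k\Phi(y)|\le\Lambda|y|^{\alpha-k}$ for $k\le6$, where $\alpha\in\{-1,1\}$. Then
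\begin{equation}\label{punct}
\Big|h^3\sum_{j\ne0}\Phi(hj)-\int\Phi\Big|\lesssim\Lambda h^{3+\alpha}\,.
\end{equation}
To see this, use a smooth dyadic partition of unity to split $\Phi$ into one piece supported in $\{|y|\le2h\}$ and pieces supported where $|y|$ is comparable to $2^nh$, $n\ge1$. For the first piece, the sum and the integral are both $\mathcal O(\Lambda h^{3+\alpha})$. For the $n$-th piece, \eqref{trap} with $k=6$ bounds the error by $C\Lambda(2^nh)^{3+\alpha}2^{-6n}$. Summing over $n$ gives \eqref{punct}.

Now write $y=\varrho\,n$ with $\varrho>0$ and $|n|=1$. The quotients
\begin{equation*}
\frac{X(V_i+\varrho n)-X_i}{\varrho}\qquad\text{and}\qquad\frac{\sigma(V_i+\varrho n)-\sigma(V_i)}{\varrho}
\end{equation*}
extend smoothly to $\varrho=0$, where they are linear in $n$. The first is bounded away from zero because $X$ is bi-Lipschitz. Since $A$ is homogeneous of degree $-1$, the functions $\varrho\,\Phi^a$ and $\Phi^F$ are smooth in $(\varrho,n)$ up to $\varrho=0$, with derivatives $\mathcal O_*(1)$.

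Thus \eqref{punct} applies to $\Phi^a$ with $\alpha=-1$, and gives an error $\mathcal O_*(h^2)$. Since $A$ is even, the value $\Phi_0(n)$ of $\Phi^F$ at $\varrho=0$ is odd in $n$. Let $\zeta$ be a smooth cutoff equal to $1$ near $0$. Both the integral and the punctured lattice sum of $\zeta(\varrho)\Phi_0(n)$ vanish by symmetry. The difference $\Phi^F-\zeta\Phi_0$ satisfies the hypothesis of \eqref{punct} with $\alpha=1$ and $\Lambda=\mathcal O_*(1)$. The quadrature error for $\Phi^F$ is therefore $\mathcal O_*(h^4)$, which proves \eqref{cons2}. \qed

\end{document}
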